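# Prior-independent Dynamic Auctions for a Possibly Myopic Value Maximizer: The Regret Exponent Is 1/3

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a seller with production costs who repeatedly faces one value-maximizing buyer. The buyer has i.i.d. values from an unknown non-atomic distribution and a return on investment (ROI) constraint in each stage. Deng and Zhang obtained regret $\tilde O(T^{2/3})$ against first-best revenue over $T$ stages, and their analysis needs only an upper bound $\bar\lambda<1$ on the buyer's discount factor. We determine the best exponent for guarantees of this kind. We give a mechanism with regret $\tilde O(T^{1/3}+1/(1-\bar\lambda))$ for all discount factors in $[0,\bar\lambda]$ simultaneously. We also show that regret $\Omega(T^{1/3})$ is unavoidable against a myopic buyer with worst-case tie-breaking, even with arbitrary menus and a fixed cost.

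## 1 Introduction

An automated bidder in an advertising market typically buys as much value as it can while keeping a prescribed ratio of value to spending. A seller who knows the value distribution can extract first-best revenue from such a bidder [Balseiro et al., 2021]. Deng and Zhang [2021] showed that the distribution can also be learned. Their mechanism collects nearly truthful bids and then posts prices, and it loses $\tilde O(T^{2/3})$ revenue. They asked whether this rate is optimal.

Their guarantee does not rely on the buyer planning ahead. The discount factor enters the proof only through an upper bound on the gain from manipulation. The guarantee therefore covers every less patient buyer, including one who simply optimizes each stage. This is useful, since a platform can hardly verify how far ahead a bidding algorithm looks. We ask how far the rate can be improved while keeping this property.

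### 1.1 Our results

Up to logarithmic factors, the answer is $T^{1/3}$ for every fixed $\bar\lambda<1$.

**Upper bound (Theorem 1).** One mechanism has expected regret $\tilde O(T^{1/3}+1/(1-\bar\lambda))$ for every non-atomic distribution and every discount factor in $[0,\bar\lambda]$. Costs and ROI targets may be arbitrary sequences, fixed in advance and revealed online.

The rate comes from combining two sources of information. Truthful bids are expensive, and $n$ of them locate the right price to within about $n^{-1/2}$. A slightly perturbed posted price reveals values almost for free, but multiplied by an unknown factor. The buyer's binding ROI constraint identifies the scale of these observations to within about $T^{-1/2}$. The loss per stage is the *product* of the two errors, and $n+\sqrt{T/n}$ is minimized at $n\approx T^{1/3}$.

**Lower bound (Theorem 2).** Against a myopic buyer, regret $\Omega(T^{1/3})$ is necessary even when only two distributions are possible. The buyer's multiplier cancels the difference between them almost exactly, unless the seller gives up revenue. This bound uses a buyer who is myopic and does not break ties to help the seller. It makes no claim about a seller who knows a positive discount factor and can count on exact optimization.

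### 1.2 Related work

The closest work is Deng and Zhang [2021], from which we take the model and the truthful sampling mechanism. They suspected that $T^{2/3}$ is optimal among mechanisms that first explore and then exploit. Our mechanism keeps learning, so it lies outside that class. Golrezaei et al. [2021] use binary search over posted prices against a buyer with budget and ROI constraints. Without production costs, they obtain regret $O(T^{1/2+\epsilon})$ against the best fixed price when the buyer best responds in each stage. Deng et al. [2022] give a constant approximation for several value maximizers.

For utility maximizers, learning against an impatient buyer goes back to Amin et al. [2013]. Zuo [2026] obtains regret $O(1/(1-\lambda))$ with menus when the value is fixed, and notes that a strictly convex menu reveals a myopic buyer's value. Dai et al. [2026] also study menus as a source of feedback in pricing. In our setting a menu reveals the value only up to a multiplier, and this is what determines the rate.

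Several of our tools are standard:

- uniform bidding [Aggarwal et al., 2019];
- delaying the use of bids [Deng and Zhang, 2021, Haghtalab et al., 2022];
- viewing a menu as a mixture of posted prices [Myerson, 1981];
- noisy bisection and averaging of sample quantiles.

Our lower bound charges information to regret, as do Kleinberg and Leighton [2003] and Broder and Rusmevichientong [2012].

## 2 Preliminaries

**Dynamic mechanisms.** The horizon $T$ is known. Costs $c_t\in[0,1]$ and targets $\tau_t\ge1$ are fixed in advance, and the seller learns them at the start of stage $t$. Using past bids, the seller then announces a *stage mechanism* $(x_t,p_t):\mathbb R_+\to[0,1]\times\mathbb R_+$. It maps a bid to an allocation and a payment, with $p_t(0)=0$.

To ensure that single-stage best responses exist, we require that $zx_t(b)-p_t(b)$ attain its maximum for each $z>0$. If the maximizing outcomes converge as $z\to\infty$, their limit must also be available. Both conditions hold for every closed menu of outcomes, and for our mechanism.

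**Buyer's behavior.** Values $v_t$ are i.i.d. from a non-atomic distribution $\mathcal D$ on $[0,1]$, known only to the buyer. Conditional on the history, write $\mathrm{Val}=\mathbb E[x_tv_t]$ and $\mathrm{Pay}=\mathbb E[p_t]$. A strategy is feasible if its *slack* $\mathrm{Val}-\tau_t\mathrm{Pay}$ is nonnegative in every stage.

A feasible strategy is *$\lambda$-optimal* if, at each stage $t$, it almost surely maximizes the conditional expectation of $\sum_{t'\ge t}\lambda^{t'-t}x_{t'}v_{t'}$ among feasible continuations. The case $\lambda=0$ is the *myopic* buyer.

We use the usual Lagrangian certificate, stated for $\tau_t=1$. Suppose a bidding function has zero slack and value $\mathrm{Val}^*$, and maximizes $kv\,x(b)-p(b)$ pointwise for some $k>1$. Then it is single-stage optimal, because every feasible alternative satisfies
$$(k-1)\mathrm{Val}\le k\,\mathrm{Val}-\mathrm{Pay}\le(k-1)\mathrm{Val}^*.\tag{1}$$

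**First-best revenue and robust regret.** The first-best revenue in stage $t$ is $\mathrm{OPT}_t=\mathbb E[(v/\tau_t-c_t)^+]$. The regret of a stage is $\mathrm{OPT}_t$ minus the conditional expectation of $p_t-c_tx_t$. By feasibility it lies in $[0,2]$.

The *robust regret* of a mechanism is the supremum of its expected total regret over $\mathcal D$, the sequences $(c_t,\tau_t)$, all $\lambda\in[0,\bar\lambda]$, and all $\lambda$-optimal strategies.

**Normalization and notation.** Dividing payments by $\tau_t$ reduces a stage to one with target $1$ and cost $\tau_tc_t$, whose regret is at least as large. If that cost exceeds $1$, we sell nothing. Raising costs below $1/T$ to $1/T$ adds at most $1$ to the regret. So we assume $\tau_t=1$ and $c_t\in[1/T,1]$.

Write $\mathbb E[X;A]=\mathbb E[X\,\mathbb I[A]]$, and let
$$S(y)=\Pr[v\ge y],\qquad G(y)=\mathbb E[(v-y)^+].$$
Thus $\mathrm{OPT}_t=G(c_t)$. For a list of numbers, $\hat S$ and $\hat G$ denote the empirical versions. Throughout, $T$ is sufficiently large, and $\tilde O$ hides powers of $\log T$.

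## 3 The Mechanism

Set
$$L=\lceil\ln^2T\rceil,\quad \varepsilon=T^{-1/6},\quad \delta=T^{-30},\quad Z=\frac3\delta,\quad W=\Big\lceil\frac1{1-\bar\lambda}\ln\frac{\delta^{-6}}{1-\bar\lambda}\Big\rceil .$$
We use three kinds of stages.

- An *idle* stage sells nothing.
- A *sampling* stage caps the bid at $1$ and uses $x(b)=\delta b$ and $p(b)=\delta b^2$. This is Deng and Zhang's exploration mechanism, scaled by $\delta$.
- An *offer at price $q$* caps the bid at $Z$ and, with $\omega=1-\delta\ln(1+Z)$, uses
$$x(b)=\omega\,\mathbb I[b\ge q]+\delta\ln(1+b),\qquad p(b)=\omega q\,\mathbb I[b\ge q]+\delta\big(b-\ln(1+b)\big).$$

An offer is almost a posted price. Its small smooth part makes the buyer bid a fixed multiple of her value. The full mechanism is in Figure 1.

---

1. **Exploration.** The *levels* are $g=1,\frac12,\frac14,\dots$, ending with the first that is at most $1/T$. Every stage enters at level $1$.
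   - The first $\lceil L/(g\varepsilon^2)\rceil$ stages to reach level $g$ are sampling stages, and their bids form its *pool*. The next $W$ stages to reach it are idle.
   - For a later stage with cost $c$, compute $\hat G(c)$ and $\hat S(c)$ from the pool. If $\hat G(c)<g$, pass the stage to the next level, or idle if there is none. Otherwise it joins *class* $(g,s)$, where $s$ is the power of two with $\hat S(c)\in(s/2,s]$.

2. **Initialization.** Each class runs steps 2–5 separately, on its own stages. Let $d=g/s$. Let $q_0(c)$ be the mean of the pool entries that are at least $c$, and let $J(c)=[q_0(c)-L\varepsilon d,\ q_0(c)+L\varepsilon d]$. Start with $\gamma=\varepsilon$ and $\tilde q=q_0$.

3. **Epoch.** Let $B$ be the least power of two that is at least $L/(g\gamma^2)$. The next $N=\lceil L^3(B+W)/\gamma\rceil$ stages form an *epoch*. Assign them to *cells* by the pair $\big(\lfloor c/(\gamma d)\rfloor,\lfloor\tilde q(c)/(\gamma d)\rfloor\big)$.

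4. **Search.** Each cell works on its own stages. Let $\bar c$ be its first cost. The cell bisects $I=[\tilde q(\bar c)-L\gamma d,\ \tilde q(\bar c)+L\gamma d]$ as follows.
   - Offer the current midpoint $q$ in *batches* of $m=1,2,4,\dots,B$ stages. Follow each batch by $W$ offers at price $\min I$.
   - After this wait, let $\hat\alpha$ be the batch average of $\min\{1,\bar c(b/q-1)^+\}$. Let $\hat\beta=(q-\bar c)\max\{X,s/4\}$, where $X$ is the fraction of the batch with $b\ge q$.
   - The batch is *conclusive* if $|\sqrt{\hat\alpha}-\sqrt{\hat\beta}|>\sqrt{L/m}$. In that case keep the upper half if $\hat\alpha>\hat\beta$ and the lower half otherwise, and move to the new midpoint.
   - If the batch of size $B$ is inconclusive, *commit* to $q$. After $L$ halvings, commit to the left endpoint. Offer the committed price for the rest of the epoch.

5. **Recalibration.** Split each cell's committed stages into consecutive *blocks* of size $B$, discarding the remainder. Let $b_{j,1}\le\dots\le b_{j,B}$ be the bids in block $j$, and let $A_j=\sum_{t\in j}x_tb_t$. Let $P$ be the total payment in all blocks. Put
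$$w_i=\frac{P}{\sum_jA_j/b_{j,i}}\qquad(w_i=0\text{ if some }b_{j,i}=0).$$
Let $q_w(c)$ be the mean of the $w_i$ that are at least $c$, or $\infty$ if there are none. Redefine $\tilde q(c)$ as the projection of $q_w(c)$ onto $J(c)$. Idle for $W$ stages, halve $\gamma$, and return to step 3.

**Figure 1:** The mechanism. A stage is idle if its price is undefined or lies outside $[1/T,2]$.

---

The design addresses two difficulties.

- Different prices induce different unknown multipliers, so their bids cannot be merged directly. In step 5 the multipliers cancel in each ratio $A_j/b_{j,i}$. The total payment then fixes the common scale.
- Where $\mathcal D$ has little mass, a small change in price can move the buyer's purchase threshold far. Step 4 therefore tests the threshold itself against the cost.

## 4 Analysis of the Mechanism

We first describe the buyer's response, then the information obtained by exploration, and then the regret of the epochs. We may assume $1/(1-\bar\lambda)\le T$, since otherwise the bound is trivial. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(T^{-20})$. Proofs not given here are in Appendix A.

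### 4.1 The Buyer's Response

When discussing offers we assume $\mathbb E[v]\ge T^{-2}$. Otherwise Lemma 4, which concerns only sampling, shows that with high probability no offer is made.

**Lemma 1.** *For each $q>0$ there is a unique $k(q)\in(1,Z)$ such that bidding $k(q)v$ has zero slack, and this bidding function is single-stage optimal. The threshold $\theta(q)=q/k(q)$ is an increasing bijection of $(0,\infty)$. With $\theta=\theta(q)$,*
$$\Xi(q):=\mathbb E[v-q;\,v\ge\theta]=G(\theta)-(q-\theta)S(\theta)\in[-2\delta,\ 2\delta q/\theta].\tag{2}$$

Let $Q$ be the inverse of $\theta(\cdot)$. If $y$ and $S(y)$ are both $\Omega(1/T)$, then (2) first gives $Q(y)\le2$, and then
$$Q(y)=y+G(y)/S(y)\pm\mathrm{negl}.\tag{3}$$

Because of the waiting periods, every buyer we consider is almost myopic.

**Lemma 2.** *Fix a $\lambda$-optimal strategy with $\lambda\le\bar\lambda$, and condition on the history. Put $k=1$ in a sampling stage and $k=k(q)$ in an offer. Then $\mathbb E[(b-kv)^2]=O(\delta^3)$. In an offer, up to negligible errors, the slack is zero, $\Pr[b\ge q]=S(\theta)$, and the regret is $G(c)-\mathbb E[v-c;\,v\ge\theta]$.*

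### 4.2 The Exploration Stages

We use the inequality of Freedman [1975] in the following form. A martingale with increments $O(1)$ and total conditional variance at most $V$ deviates by $O(\sqrt{V\ln T}+\ln T)$, except with probability $T^{-10}$. In particular, suppose $m\le T$ adapted variables in $[0,1]$ have conditional means $\alpha\pm\mathrm{negl}$. Then, with the same probability bound, their average $\hat\alpha$ satisfies
$$|\sqrt{\hat\alpha}-\sqrt\alpha|=O\big(\sqrt{\ln T/m}\big).\tag{4}$$

Costs are fixed in advance, so the stages of each pool, batch and block are determined before the first of them is played. Their values are therefore i.i.d.

We work on the *good event* that our $O(T^2)$ applications of these inequalities succeed, and that $\tilde v_t:=b_t/k_t$ is within $\delta$ of $v_t$ in every non-idle stage. By Lemma 2 and Markov's inequality, this event has probability $1-O(T^{-2})$.

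**Definition 1.** A list in $[0,1+\delta]$ is *$(g,\gamma)$-accurate* if, for all $y$,
$$\sqrt{S(y+\delta)}-\gamma\sqrt g\le\sqrt{\hat S(y)}\le\sqrt{S(y-\delta)}+\gamma\sqrt g .$$

Apply (4) at the quantiles $S(y)=i/m$ and interpolate by monotonicity. This shows that each pool is $(g,\varepsilon)$-accurate, and that the $\tilde v_t$ of each block are $(g,\gamma)$-accurate.

Every epoch has $Ng\ge\gamma^{-3}$, and a completed epoch has $N\le T$. Hence $T^{-1/3}/2\le\gamma\le\varepsilon$ throughout.

**Lemma 3.** *For a $(g,\gamma)$-accurate list and $y=\Omega(1/T)$, there is $y^*$ within $\delta$ of $y$ such that*
$$|\sqrt{\hat S(y)}-\sqrt{S(y^*)}|\le\gamma\sqrt g,\qquad|\sqrt{\hat G(y)}-\sqrt{G(y^*)}|\le2\gamma\sqrt g .$$
*If $\hat G(y)$ or $G(y)$ is $\Omega(g)$, then both estimates have relative error $O(\gamma)$, and $\hat G(y)/\hat S(y)=(1\pm O(\gamma))(Q(y^*)-y^*)$.*

For a cost $c$ in a class, let $c^*$ be the point that Lemma 3 gives for the pool of that level.

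**Lemma 4.** *A cost reaching level $g$ has $G(c)\le3g$, and a cost passing the last level has $G(c)=O(1/T)$. The costs of class $(g,s)$ lie in an interval of length $6d$, and each satisfies*
$$G(c^*)=\Theta(g),\quad S(c^*)\in[s/4,2s],\quad q_0(c)-c\in[d,8d],\quad|q_0(c)-Q(c^*)|=O(\varepsilon d).$$

### 4.3 The Exploitation Stages

Fix a class and a cost $c$ in it. Call a price $q$ *admissible* if $|q-Q(c^*)|\le3L\varepsilon d$. By Lemma 4, every price in the interval $I$ of the cell of $c$ is admissible. Admissible prices lie in $[1/T,2]$ and satisfy $3d/4\le q-c^*\le9d$. Define
$$\ell(q)=G(c^*)-\mathbb E[v-c^*;\,v\ge\theta(q)],\qquad e(q)=\min\{1,\ |\theta(q)-c^*|/d\}.$$
By Lemma 2, the regret of an offer is $\ell(q)\pm\mathrm{negl}$. The next lemma bounds changes in regret by a price error times a threshold error.

**Lemma 5.** *Every admissible $q$ has $\ell(q)=O(g)$ and $S(\theta(q))=O(s)$. Suppose $q\le q'$ are admissible, with thresholds $\theta\le\theta'$ and $\frac1{2T}\le\theta'\le c^*+\frac d2$. Then*
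$$S(\theta)-S(\theta')=O\big(s(q'-q)/d\big)+\mathrm{negl},$$
$$|\ell(q)-\ell(q')|=O\big(s(q'-q)\max\{e(q),e(q')\}\big)+\mathrm{negl}.$$

*Proof.* We have $\ell(q)+(q-c^*)S(\theta)=G(c^*)-\Xi(q)\le G(c^*)+2\delta$. Both terms on the left are nonnegative, which gives the first two bounds. Next, by (2),
$$\mathbb E[q-v;\,\theta\le v<\theta']=(q'-q)S(\theta')+\Xi(q')-\Xi(q)\le O(s(q'-q))+O(\delta T).$$
On this range $q-v\ge d/4$, which gives the bound on $S(\theta)-S(\theta')$. If $v\le c^*$, we also have $q-v\ge|v-c^*|$. Hence, on the whole range,
$$|v-c^*|\le4\max\{e(q),e(q')\}\,(q-v).$$
The last bound follows because $\ell(q')-\ell(q)=\mathbb E[v-c^*;\,\theta\le v<\theta']$. $\square$

The search works well when its interval contains a price with a very accurate threshold.

**Definition 2.** An epoch is *calibrated* if every cost $c$ in the class has a reference price $q^\circ$ with
$$|q^\circ-\tilde q(c)|=O(\gamma d),\qquad e(q^\circ)=\tilde O\big((Ng)^{-1/2}\big),\qquad\theta(q^\circ)\ge\tfrac1{2T}.$$
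The hidden factors are the same for all epochs.

The first epoch is calibrated, with $q^\circ=Q(c^*)$. The following three lemmas show that the test is reliable, that a calibrated epoch is cheap, and that calibration persists.

**Lemma 6.** *A conclusive batch correctly determines whether $q<Q(\bar c^*)$ or $q>Q(\bar c^*)$. After an inconclusive batch of size $m$, every cost in the cell has $e(q)=O(\sqrt{L/(mg)})$.*

**Lemma 7.** *A calibrated epoch has $O(1/\gamma)$ cells and total regret $\tilde O(T^{1/3}+W)$. Each of its committed prices has $S(\theta(q))=\Theta(s)$.*

**Lemma 8.** *The epoch following a calibrated epoch is calibrated.*

### 4.4 Putting Everything Together

**Theorem 1.** *For every $\bar\lambda\in[0,1)$, the mechanism in Figure 1 has robust regret*
$$\tilde O\Big(T^{1/3}+\frac1{1-\bar\lambda}\Big).$$

*Proof.* Work on the good event. By Lemma 4, sampling at level $g$ costs $O(g)\cdot\lceil L/(g\varepsilon^2)\rceil=\tilde O(T^{1/3})$. Stages that pass the last level cost $O(1)$ in total. Idling costs at most $W$ per level and per epoch.

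There are $O(\log T)$ levels, $O(\log^2T)$ classes, and $O(\log T)$ epochs per class. By Lemmas 7 and 8, each epoch costs $\tilde O(T^{1/3}+W)$. The complement of the good event contributes $o(1)$ to the expectation. $\square$

## 5 The Lower Bound

Fix $\tau_t=1$ and $c_t=c=1/2$. Let $\sigma=T^{-1/3}$ and $h=\eta T^{-1/2}$, where $\eta\in(0,1]$ is a small constant. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants that do not depend on $\eta$.

**The distributions.** Write $\Delta=|u-c|$, and put
$$\chi(u)=(1-4\Delta)^+,\qquad\phi(u)=\frac{\sigma}{(\sigma+\Delta)^2}+\frac1{(\sigma+\Delta)^{2/3}} .$$
Let $f$ be the density proportional to $\chi^2\phi$. On its support $[1/4,3/4]$ we have $\phi\ge1$ and $\int\phi\lesssim1$. So the normalizing constant and the variance $\mathrm{Var}_f$ are both $\Theta(1)$. For $a\in[0,h]$, let
$$f_a(u)=f(u)\big(1-ac(u-c)/\mathrm{Var}_f\big),$$
and let $\mathcal D_a$ be the law of $v=u/(1-a)$ for $u\sim f_a$. Every $\mathcal D_a$ has mean $c$.

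Each feature has a purpose. The spike of width $\sigma$ makes a scale error costly. The $\Delta^{-2/3}$ shoulders prevent cheap experiments just outside the spike. The means agree because a low price can otherwise reveal the mean very precisely.

**Menus and responses.** For any stage mechanism, $U(z)=\max_b(zx(b)-p(b))$ is convex, with $U(0)=0$ and slopes in $[0,1]$. Hence $U(z)=\int(z-q)^+d\mu(q)$ for a probability measure $\mu$ on $[0,\infty]$.

For all but countably many $z>0$, the maximizing outcome is unique. It has allocation $\mu[0,z]$ and payment $\int_{[0,z]}q\,d\mu$. We think of $\mu$ as dividing the item into *layers* with prices $q$. Mass at $\infty$ is never sold.

For $r\in(0,1-a]$, *response $r$* chooses the maximizing outcome at $z=u/r$. It buys layer $q$ when $u\ge rq$, and its multiplier is $k=(1-a)/r$. Response $0$ buys all finite layers; we set $0\cdot\infty=\infty$. The buyer uses one fixed bid for each outcome, whatever her distribution.

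Let $R_a$ be the stage regret under $\mathcal D_a$ and a feasible response $r_a$. Since $\mathrm{Pay}\le\mathrm{Val}$,
$$R_a\ge\int\ell_a(r_aq)\,d\mu(q),\qquad\ell_a(\theta):=\int_{(1-a)c}^{\theta}\Big(\frac u{1-a}-c\Big)f_a(u)\,du\ge0.\tag{5}$$

The main step shows that, for every menu, the two responses nearly coincide.

**Lemma 9.** *Every stage mechanism has single-stage optimal responses $r_0$ and $r_h$, under $\mathcal D_0$ and $\mathcal D_h$, that are either both zero or both positive with*
$$|\ln(r_h/r_0)|\lesssim h\sqrt{\sigma^2+R_0}.$$

It follows that no menu suits both distributions, and that distinguishing them costs revenue. Let $H^2$ denote squared Hellinger distance, normalized as one minus the affinity.

**Lemma 10.** *For these responses, $R_0+R_h\ge\kappa h^2/\sigma$ for an absolute constant $\kappa\in(0,1]$. The two bid distributions satisfy $H^2\lesssim h^2(1+R_0/\sigma^2)$.*

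**Theorem 2.** *Let $\tau_t=1$ and $c_t=1/2$ for all $t$. For every dynamic mechanism, there are $\mathcal D\in\{\mathcal D_0,\mathcal D_h\}$ and a myopic optimal strategy with expected regret $\Omega(T^{1/3})$. Hence, for every fixed $\bar\lambda\in[0,1)$, the optimal robust regret is $\tilde\Theta(T^{1/3})$.*

## 6 Conclusion

When the guarantee must cover myopic buyers, the regret exponent can be lowered from $2/3$ to $1/3$ and no further. The remaining loss comes from learning the scale of the buyer's values, which her multiplier hides.

Our mechanism relies on the buyer responding to incentives of inverse-polynomial size. It would be interesting to know how the rate degrades when she optimizes more coarsely. We have also made no attempt to optimize the logarithmic factors.

## A Omitted Proofs

*Proof of Lemma 1.* For $z\in[0,Z]$,
$$zx(b)-p(b)=\omega(z-q)\,\mathbb I[b\ge q]+\delta\big((1+z)\ln(1+b)-b\big).$$
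Both terms are maximized at $b=z$. The second has derivative $\delta(z-b)/(1+b)$, so a bid $b$ falls short of the maximum by at least
$$\delta(b-z)^2/(2+2Z).\tag{6}$$

The slack of bidding $kv$ is
$$\Psi(q,k)=\omega\,\mathbb E[v-q;\,kv\ge q]+\delta\,\mathbb E[(1+v)\ln(1+kv)-kv].$$
Consider this formula for all $k\ge1$. It is continuous because $\mathcal D$ is non-atomic. It is strictly decreasing in $k$: the first term is nonincreasing, and the second has derivative $-\delta(k-1)\mathbb E[v^2/(1+kv)]$. Also $\Psi(q,1)>0$, while
$$\Psi(q,Z)\le2\delta\ln(1+Z)-2\mathbb E[v]<0.$$
So there is a unique root $k(q)$, and it is continuous in $q$. Optimality follows from (1).

For $q'>q$ we have $\Psi(q',q'/\theta(q))<\Psi(q,q/\theta(q))=0$, so $\theta(q')>\theta(q)$. Surjectivity follows from continuity and $q/Z<\theta(q)<q$. Finally, the second expectation in $\Psi$ lies in $[-k,1]$ and $\omega\ge1/2$, which gives (2). $\square$

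*Proof of Lemma 2.* A bid in stage $t$ does not affect the next $W$ stage mechanisms. The buyer may therefore play the single-stage optimum in stage $t$, keep her bids in the next $W$ stages, and bid $0$ afterwards. This deviation is feasible and loses at most $\bar\lambda^W/(1-\bar\lambda)\le\delta^6$ in the future. Hence $\mathrm{Val}\ge\mathrm{Val}^*-\delta^6$.

In a sampling stage, truthful bidding has value $\delta\mathbb E[v^2]$. As in Deng and Zhang [2021, Lemma 1],
$$\mathrm{Val}\le2\mathrm{Val}-\mathrm{Pay}=\delta\,\mathbb E[v^2]-\delta\,\mathbb E[(b-v)^2],$$
and the claim follows.

In an offer, (1) shows that the expected shortfall in $kv\,x-p$ is at most $Z\delta^6$. By (6), $\mathbb E[(b-kv)^2]=O(\delta^3)$. Inequality (1) also gives
$$\mathrm{Val}^*-Z\delta^6\le\mathrm{Pay}\le\mathrm{Val}\le\mathrm{Val}^*.$$
Here $\mathrm{Val}^*=\mathbb E[v;\,v\ge\theta]\pm\mathrm{negl}$ is also the expected payment of bidding $kv$. The smooth part of $p$ is $\delta$-Lipschitz and $q\ge1/T$, so comparing the two payments gives $\Pr[b\ge q]=S(\theta)\pm\mathrm{negl}$. The claims about slack and regret follow. $\square$

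*Proof of Lemma 3.* The first inequality follows from the intermediate value theorem. For the second, apply the triangle inequality in $L^2[y,1+\delta]$ to Definition 1. This gives
$$\sqrt{G(y+\delta)}-\gamma\sqrt g\le\sqrt{\hat G(y)}\le\sqrt{G(y-\delta)}+\gamma\sqrt g.$$
Moreover, $|\sqrt{G(y\pm\delta)}-\sqrt{G(y^*)}|\le\sqrt{2\delta}\le\gamma\sqrt g$. The relative bounds follow from $S(y^*)\ge G(y^*)=\Omega(g)$, and the last claim follows from (3). $\square$

*Proof of Lemma 4.* A cost that passes level $2g$ has empirical value $\hat G(c)<2g$ there, so $G(c)\le3g$ by Lemma 3. At $g=1$ the bound is trivial. The same argument covers the last level.

For a cost in class $(g,s)$, Lemma 3 then gives $\hat G(c)\in[g,4g]$. Two such costs $c<c'$ satisfy
$$(c'-c)s/2\le\hat G(c)-\hat G(c')\le3g.$$
The other claims follow from $q_0(c)=c+\hat G(c)/\hat S(c)$ and Lemma 3. $\square$

*Proof of Lemma 6.* Let $\theta=\theta(q)$ and $M=\max\{S(\theta),s/4\}$. Put
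$$\alpha=\mathbb E\big[\min\{1,(\bar c^*/\theta)(v-\theta)^+\}\big],\qquad\beta=(q-\bar c^*)M.$$
By Lemma 2 and (4), $\sqrt{\hat\alpha}$ and $\sqrt{\hat\beta}$ are within $o(\sqrt{L/m})$ of $\sqrt\alpha$ and $\sqrt\beta$. By Lemma 5, $\beta=O(g)$. Now apply (2) in two cases.

- If $\theta\le\bar c^*$, then $M=S(\theta)$ and $\alpha\ge G(\theta)$. So $\alpha-\beta\ge(\bar c^*-\theta)M-\mathrm{negl}$.
- If $\theta\ge\bar c^*$, then $\alpha\le G(\theta)\le(q-\theta)M+\mathrm{negl}$. So $\beta-\alpha\ge(\theta-\bar c^*)M-\mathrm{negl}$.

In a conclusive batch, $\alpha-\beta$ has the observed sign and magnitude at least $1/T$. The decision is therefore correct.

In an inconclusive batch, $|\alpha-\beta|=O(\sqrt{gL/m}+L/m)$. Dividing by $Md\ge g/4$ gives
$$|\theta-\bar c^*|/d=O\big(\sqrt{L/(mg)}+L/(mg)\big).$$
The claim follows because $e\le1$, $|c^*-\bar c^*|=O(\gamma d)$, and $\gamma=O(\sqrt{L/(mg)})$ for $m\le B$. $\square$

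*Proof of Lemma 7.* The function $\tilde q$ is nondecreasing, since it is either $q_0$ or the median of three nondecreasing functions. By Lemma 4, both $c$ and $\tilde q(c)$ range over intervals of length $O(d)$. So there are $O(1/\gamma)$ cells.

Fix a cost $c$ in a cell. Its reference price lies in $I$ and has $e(q^\circ)=o(\gamma)$, because $Ng\ge\gamma^{-3}$. Comparing $q^\circ$ with $Q(c^*)$ in Lemma 5 gives
$$\ell(q^\circ)=\tilde O\big(\varepsilon\sqrt{g/N}\big).$$
Over at most $\min\{N,T\}$ stages, these terms sum to $\tilde O(\varepsilon\sqrt T)=\tilde O(T^{1/3})$.

It remains to bound the excess over $\ell(q^\circ)$. For $q\in I$ with $\theta(q)\le c^*+d/2$, Lemma 5 gives
$$\ell(q)-\ell(q^\circ)\le O\big(Lg\gamma\max\{e(q),\gamma\}\big).\tag{7}$$

*Waiting stages.* Since $\min I\le q^\circ$, (7) applies. There are $\tilde O(W)$ such stages per cell, each with excess $\tilde O(g\gamma)$. The total is $\tilde O(W)$.

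*Batches.* A batch with $m\le L^2/g$ costs $\tilde O(1)$ by Lemma 5. A larger batch follows an inconclusive one of size $m/2$, so $e(q)=O(\sqrt{L/(mg)})=o(1)$. By (7), its total excess is $\tilde O(\gamma\sqrt{mg})=\tilde O(1)$. All batches together contribute $\tilde O(1/\gamma)$.

*Committed stages.* After an inconclusive batch of size $B$, we have $e(q)=O(\gamma)$, so the excess per stage is $\tilde O(g\gamma^2)$.

After $L$ halvings, the remaining interval contains the projection $\bar q$ of $Q(\bar c^*)$ onto $I$. This point lies between $q^\circ$ and $Q(\bar c^*)$, so $e(\bar q)=O(\gamma)$ and $\theta(\bar q)\ge1/(2T)$. The committed price is at most $\bar q$ and negligibly close to it. By (7) and Lemma 5, its excess is again $\tilde O(g\gamma^2)$.

The committed stages thus contribute $\tilde O(Ng\gamma^2)=\tilde O(1/\gamma+W)$. Since $1/\gamma\le2T^{1/3}$, the regret bound follows.

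In both cases the committed threshold is at most $c^*+d/2$. If it is at most $c^*$, then $S(\theta)\ge s/4$. Otherwise Lemma 5, applied to $Q(c^*)$ and $q$, gives $S(\theta)\ge s/4-o(s)$. Lemma 5 also gives $S(\theta)=O(s)$. $\square$

*Proof of Lemma 8.* Let $\gamma$ and $N$ refer to the completed epoch. A search takes at most $L^2(B+W)$ stages and there are $O(1/\gamma)$ cells. So at least $N/2$ stages lie in blocks.

*Shape.* The multiplier is constant within a block. With $a_j=\sum_{t\in j}x_t\tilde v_t$, we therefore have $w_i=\rho u_i$, where
$$\rho=\frac P{\sum_ja_j},\qquad u_i=\frac{\sum_ja_j}{\sum_ja_j/\tilde v_{j,i}}\in\Big[\min_j\tilde v_{j,i},\ \max_j\tilde v_{j,i}\Big].$$
For each $y$, the sets $\{i:\tilde v_{j,i}\ge y\}$ are final segments, hence nested. The number of $u_i\ge y$ lies between their smallest and largest sizes. So the list $u$ is $(g,\gamma)$-accurate.

*Scale.* Fix a cost $c$ in the class. In a block stage, $Y=x_tv_t-p_t$ is bounded and has negligible conditional mean. Also $Y^+\le(v_t-q)^++\mathrm{negl}$, so $\mathbb E|Y|\le2G(q)+\mathrm{negl}=O(g)$. The event $b_t\ge q$ has conditional probability $\Theta(s)$ by Lemmas 2 and 7. When it occurs, the payment is $\Omega(c+d)$ by Lemma 4.

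Whether a stage belongs to a block and has these properties is determined before it is played. Freedman's inequality therefore gives
$$\Big|\sum_ja_j-P\Big|=\tilde O(\sqrt{Ng}),\qquad P=\Omega\big(Ns(c+d)\big).$$
Consequently
$$\Big|\frac1\rho-1\Big|=\tilde O\Big(\frac{d}{(c+d)\sqrt{Ng}}\Big)=o(\gamma).$$

*Reference price.* Put $y=c/\rho$. Then $|y-c|=\tilde O(d/\sqrt{Ng})=o(\gamma d)$. By convexity, $G(y)\ge G(c^*)-S(c^*)|y-c^*|=\Omega(g)$. Lemma 3, applied to $u$, gives $y^*$ with
$$q_w(c)-c=(1\pm O(\gamma))\big(Q(y^*)-y^*\big).$$

Let $q^\circ$ be the projection of $Q(y^*)$ onto $J(c)$. If $Q(y^*)-y^*\le10d$, then $q_w(c)$ and $Q(y^*)$ differ by $O(\gamma d)$, and so do their projections. Otherwise both lie above $J(c)$ and their projections coincide.

Since $Q(c^*)\in J(c)$, the price $q^\circ$ lies between $Q(c^*)$ and $Q(y^*)$. Its threshold lies between $c^*$ and $y^*$, which gives the other two conditions of Definition 2.

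The next epoch has accuracy $\gamma/2$ and length at most $8N$. The constants in this proof do not depend on those in the previous epoch's calibration, so they do not accumulate. $\square$

*Proof of Lemma 9.* Under $f_a$, define
$$S_a(\theta)=\Pr[u\ge\theta],\qquad G_a(\theta)=\mathbb E[(u-\theta)^+],\qquad V_a(\theta)=\mathbb E[v;\,u\ge\theta].$$
At every $\theta\ge0$,
$$f_a\gtrsim\chi^2,\qquad G_a\gtrsim\chi^4,\qquad S_a\lesssim G_a+\chi^3,\qquad|\partial_aS_a|+|\partial_aV_a|\lesssim\chi^3.\tag{8}$$
The first bound holds because $\phi\ge1$ on the support, and the second follows by integration. For the third, the tail beyond $\theta$ on the side away from $c$ has mass $O(\chi^3)$, and $G_a\gtrsim1$ for $\theta\le c$.

For the fourth, each derivative is the integral over $[\theta,\infty)$ of a function bounded by $O(f)$. That function has total integral zero, because the mass and the mean of $\mathcal D_a$ are constant. We may therefore integrate over the tail away from $c$.

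The slack of response $r$ is
$$\Psi(a,r)=\int_{q<\infty}\big(V_a(rq)-qS_a(rq)\big)\,d\mu(q).$$

*A perturbed equation.* For $\xi\in(0,1]$, replace $\mu$ by $\mu_\xi=\mu+\xi(1+q)^{-2}dq$, and call the resulting function $\Psi_\xi$. Write $\langle F\rangle=\int F(rq)\,d\mu_\xi(q)$. For $r>0$, $\Psi_\xi$ is continuously differentiable, and
$$(1-a)\Psi_\xi=\langle G_a\rangle-(k-1)\langle\theta S_a\rangle,\qquad r\,\partial_r\Psi_\xi=\frac{k-1}{1-a}\langle\theta^2f_a\rangle .$$
It tends to $-\infty$ as $r\to0$ and is positive at $r=1-a$. So it has a unique root $r(a)\in(0,1-a)$, which is continuously differentiable in $a$. At the root,
$$\frac k{k-1}=\frac{\langle G_a+\theta S_a\rangle}{\langle G_a\rangle}\le\frac{\langle S_a\rangle}{\langle G_a\rangle}.$$

Where $\chi(rq)>0$ we have $q\le k$ and $rq\ge1/4$. Thus $|\partial_a\Psi_\xi|\lesssim k\langle\chi^3\rangle$. Implicit differentiation, (8), and the Cauchy–Schwarz inequality give
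$$\Big|\frac{d\ln r}{da}\Big|\lesssim\frac{\langle S_a\rangle\langle\chi^3\rangle}{\langle G_a\rangle\langle f_a\rangle}\lesssim\frac{\langle\chi^3\rangle}{\langle\chi^2\rangle}+\frac{\langle\chi^3\rangle^2}{\langle\chi^4\rangle\langle\chi^2\rangle}\le2.\tag{9}$$

*Removing the perturbation.* Let $\xi\to0$ along a sequence on which $r(0)\to r_0$ and $r(h)\to r_h$. By (9), the limits are both zero, or both positive with $|\ln(r_h/r_0)|\lesssim h$. They are optimal responses:

- If $0<r_a<1-a$, the slack is zero by continuity, and (1) applies.
- If $r_a=1-a$, the slack $\mathbb E[U(v)]$ is zero. Every feasible strategy must then maximize $vx-p$ almost surely, so it has the same outcome.
- If $r_a=0$, then $\Psi(a,r(a))\ge-\xi$ and monotone convergence give $\Psi(a,0)\ge0$. Response $0$ is feasible and receives the largest possible allocation.

This proves the lemma unless $R_0$ is below a small absolute constant.

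*Menus with small regret.* By (5) and Markov's inequality, layers of $\mu$-mass at least $1/2$ have $\ell_0(r_0q)\le2R_0$. Since $R_0$ is small, their thresholds $\theta=r_0q$ satisfy $\Delta=|\theta-c|\le1/16$.

If $\Delta\le\sigma$, then $f(\theta)\gtrsim1/\sigma$. If $\Delta>\sigma$, then $f(\theta)\gtrsim\Delta^{-2/3}$. Since $f$ decreases away from $c$, we also have $\ell_0(\theta)\ge f(\theta)\Delta^2/2$, so in this case $f(\theta)^2\ell_0(\theta)\gtrsim1$. In both cases
$$f(\theta)\gtrsim(\sigma^2+R_0)^{-1/2}.$$

For small $\xi$ in our sequence and all $a\in[0,h]$, (9) puts $r(a)q$ within $O(h)=o(\sigma)$ of $\theta$. Such a shift changes $f$ by at most a constant factor. Hence $\langle f_a\rangle\gtrsim(\sigma^2+R_0)^{-1/2}$ and $\langle G_a\rangle\gtrsim1$. The first inequality in (9) now gives $|d\ln r/da|\lesssim\sqrt{\sigma^2+R_0}$. Integrate over $[0,h]$ and let $\xi\to0$. $\square$

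*Proof of Lemma 10.* Within distance $\sigma$ of $c$ we have $f_a\gtrsim1/\sigma$. So $\ell_a(\theta)\gtrsim h^2/\sigma$ whenever $|\theta-(1-a)c|\ge h/8$.

Suppose $R_0+R_h<\kappa h^2/\sigma$ for a small enough constant $\kappa$. By (5), some layer satisfies both
$$|r_0q-c|<h/8\qquad\text{and}\qquad|r_hq-(1-h)c|<h/8.$$
Then $\ln(r_0/r_h)\ge h/4$. Lemma 9 bounds this quantity by $o(h)$, a contradiction.

For the second claim, the bids are identical if $r_0=r_h=0$. Otherwise the bid is the same function of $\ln u-\ln r_a$ under both distributions. Changing $f_0$ to $f_h$ contributes $H^2\lesssim h^2$.

Let $\psi$ be the square root of the density of $\ln u$ under $f$. Since $|\phi'|\le2\phi/\sigma$, we have $|(\chi\sqrt\phi)'|\le(4+1/\sigma)\sqrt\phi$ on the support. Hence $\|\psi'\|_2\lesssim1/\sigma$, and a translation by $y$ contributes $H^2\lesssim y^2/\sigma^2$. The triangle inequality for $H$ and Lemma 9 finish the proof. $\square$

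*Proof of Theorem 2.* We bound the sum of the regrets under the two distributions, so we may fix any random choices of the seller. Let the buyer use the responses of Lemma 9. The stage regrets $R_{0,t}$ and $R_{h,t}$ are then functions of the past bids. Put
$$\Gamma=\frac{\kappa Th^2}{2\sigma}=\frac{\kappa\eta^2}{2}\,T^{1/3},$$
and let $E$ be the event $\sum_tR_{0,t}\le\Gamma$. By Lemma 10, $\sum_tR_{h,t}\ge\Gamma$ on $E$.

Censor the transcript by erasing all bids from the first stage $t$ with $\sum_{t'\le t}R_{0,t'}>\Gamma$ onward. The censored transcript determines $E$. By Lemma 10, along every path its conditional squared Hellinger distances sum to at most
$$Y=O\big(Th^2+h^2\Gamma/\sigma^2\big)=O(\eta^2).$$
Choose $\eta$ so that $Y\le1/8$.

By induction on the number of stages, the two censored transcripts have affinity at least $1-Y$. Indeed, if the first stage has squared distance $y$, the affinity is at least $(1-y)(1-Y+y)\ge1-Y$. Their total variation distance is therefore at most $\sqrt{2Y}\le1/2$.

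Thus $\Pr_{\mathcal D_0}[E^c]+\Pr_{\mathcal D_h}[E]\ge1/2$. Stage regrets are nonnegative, so the two expected regrets sum to at least $\Gamma/2=\Omega(T^{1/3})$. Combining this with Theorem 1 gives the last claim. $\square$
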